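# Nearly supermodular value functions and the distance to supermodular correspondences

Claude

*Autonomous unpublished manuscript*

**Abstract**

A technology with compact and convex output sets is an upper supermodular correspondence if and only if its revenue is supermodular in the inputs at every output price (Dziewulski and Quah, 2017). We show that this equivalence is unstable and determine by how much. Suppose that there are $m\ge2$ outputs and that, at each price, revenue is within a factor $\alpha$ of a supermodular function. Then the technology is within a factor $\alpha m$ of an upper supermodular one. For *every* $\alpha>1$ this bound is best possible, even with three inputs and a convex production set. Stability is restored when the maximal outputs of different goods stay in bounded ratio. For a given ratio and number of goods, an error $\varepsilon$ in revenue then produces an error $O(\varepsilon^{1/3})$ in the technology. An example with four inputs shows that the exponent $1/3$ is sharp.

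**Keywords:** supermodular correspondences, multi-output production, approximate supermodularity, stability

**JEL Classification:** C61, D21, D24

## 1 Introduction

Suppose that a firm employing the input vector $x$ can produce any bundle in a set $\Gamma(x)\subseteq\mathbb R^m_+$. At output prices $q$ it earns

$$R(x,q):=\max\{q\cdot y: y\in\Gamma(x)\}.$$

If $R(\cdot,q)$ is supermodular, cheaper inputs lead the firm to use weakly more of all of them (Topkis, 1978). Dziewulski and Quah (2017), henceforth DQ, identify the property of $\Gamma$ that is responsible for this and call it *upper supermodularity*. It makes revenue supermodular at every $q\ge0$. It is also necessary for that conclusion when output sets are compact and convex.

Now suppose we know only that, at each price $q$, revenue is within one percent of some supermodular function $g_q$. Much of the economic conclusion survives. A manager who maximizes $g_q(x)-p\cdot x$ responds monotonically to the input prices $p$, and gives up profit of at most about one percent of revenue. May we then model this firm, with a small error, by an upper supermodular technology?

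With one output the answer is plainly yes. With several outputs there is a difficulty. The functions $g_q$ are found one price at a time, whereas the revenue of a technology must be convex and increasing in $q$. The question is what it costs to meet these requirements and supermodularity together.

**Our results.** Suppose that revenue is within a factor $\alpha$ of a supermodular function at each price. A crude approximation is always available: ignore all trade-offs between goods and replace each output set by a box. This uses just $m$ price vectors and loses a factor of at most $\alpha m$. The Main Theorem, in Section 3, says that for $m\ge2$ and any $\alpha>1$ no better guarantee exists. The worst-case loss is therefore

$$1\ \text{ if }\alpha=1,\qquad\qquad \alpha m\ \text{ if }\alpha>1.$$

Once any error is allowed, information about all the remaining prices does nothing to improve the worst case. The examples have three inputs, free disposal, and a convex production set.

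In these examples, the relative quantities of the goods vary over a very wide range. Section 4 considers technologies for which that range is bounded. For them, DQ's characterization is stable on every lattice: if $\alpha=1+\varepsilon$, the loss is $1+O(\varepsilon^{1/3})$, with a constant that depends only on $m$ and the range. A second construction, with four inputs, shows that the cube root cannot be improved.

The closest earlier result is DQ's Proposition 1, which is the case $\alpha=1$. We know of no quantitative version of it. Other work on constraint sets that yield supermodular values or monotone solutions also concerns exact conditions (Chen, Hu, and He, 2013; Chen, Long, and Qi, 2021; Dziewulski and Quah, 2024).

For real-valued functions, a long literature asks whether an inequality that nearly holds can be made exact by a small change to the function. See Hyers and Ulam (1952) on convexity, Kalton and Roberts (1983) and Feige, Feldman, and Talgam-Cohen (2020) on additivity and modularity, and Chierichetti, Dasgupta, and Kumar (2020) on submodularity. Our hypothesis grants that this scalar problem has been solved at every price, in the multiplicative sense of Horel and Singer (2016). The obstacle we find comes from the set-valued nature of $\Gamma$. Sikorska (2016) finds a contrast of a similar kind between single-valued and set-valued maps, for the equation of orthogonal additivity.

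## 2 Basic concepts

Throughout, $X$ is a lattice. A function $g:X\to\mathbb R$ is *supermodular* if $g(x\vee x')+g(x\wedge x')\ge g(x)+g(x')$ for all $x,x'$. Non-negative combinations and averages preserve this property. When $X$ is a product of subsets of $\mathbb R$, the following standard facts also hold (see Topkis, 1998, Section 2.6).

* Functions of a single coordinate are supermodular, and so is the indicator of a set $\{x:x\ge w\}$.
* The positive part $(\sum_i\phi_i(x_i))^+$ is supermodular if every $\phi_i$ is increasing.
* A product of non-negative, increasing, supermodular functions is supermodular.
* Increasing transformations of the separate coordinates preserve supermodularity.

"Increasing" is always meant weakly. We write $e_r$ for the $r$th unit vector, $\mathbf 1$ for the vector of ones, $|q|$ for the sum of the entries of $q\geq 0$, and $\|q\|$ for the Euclidean norm.

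A *technology* is a correspondence $\Gamma:X\to\mathbb R^m_+$ with non-empty, compact, convex values such that $y\in\Gamma(x)$ and $0\le y'\le y$ imply $y'\in\Gamma(x)$. It is *increasing* if $x\le x'$ implies $\Gamma(x)\subseteq\Gamma(x')$.

We often specify a technology through its revenue. By the usual duality for support functions, $R:X\times\mathbb R^m_+\to\mathbb R$ is the revenue function of a unique technology if and only if each $R(x,\cdot)$ is convex, increasing, and homogeneous of degree one. Inclusions between output sets correspond to inequalities between revenues.

Following DQ, $\Gamma$ is *upper supermodular* if, whenever $y\in\Gamma(x)$ and $y'\in\Gamma(x')$, one can find $z\in\Gamma(x\wedge x')$ and $z'\in\Gamma(x\vee x')$ with $z+z'\ge y+y'$. Part (i) of their Main Theorem and part (i) of their Proposition 1 give the following.

**Characterization Theorem (DQ).** *A technology is upper supermodular if and only if $R(\cdot,q)$ is supermodular for every $q\in\mathbb R^m_+$.*

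### 2.1 Two notions of approximate supermodularity

Each side of this equivalence has a natural relaxation. Given $\alpha\ge1$, we say that $\Gamma$ is *$\alpha$-supermodular at each price* if, for every $q\in\mathbb R^m_+$, there is a supermodular function $g_q$ with

$$R(x,q)\le g_q(x)\le\alpha R(x,q)\quad\text{for all }x\in X.\tag{1}$$

Given $\kappa\ge1$, a *$\kappa$-approximation* of $\Gamma$ is an upper supermodular technology $\Lambda$ with

$$\Gamma(x)\subseteq\Lambda(x)\subseteq\kappa\Gamma(x)\quad\text{for all }x\in X.$$

The *distortion* $D(\Gamma)$ is the infimum of those $\kappa$ for which a $\kappa$-approximation exists. Neither notion depends on the units in which goods are measured. Placing the whole error on one side is only a normalization.

A technology with a $\kappa$-approximation is $\kappa$-supermodular at each price. We are interested in the converse.

### 2.2 An example with two inputs

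The following example is weaker than the Main Theorem, but it shows in a simple setting how lower bounds on the distortion arise.

**Example 1.** Let $m\ge2$, $\alpha>1$, $M:=1/(\alpha-1)$, and $X:=\{0,\dots,m\}\times\{1,\dots,m\}$. Put $\mu_i:=\max_{r\ge i}q_r$, with $\mu_{m+1}:=0$. Writing $j=m+1-x_2$, define

$$R(x,q):=\begin{cases}M\mu_{j+1}&\text{if }x_1<j,\\ M\mu_{j+1}+\mu_j&\text{if }x_1\ge j.\end{cases}$$

Let $w_i:=(i,m+1-i)$ for $1\le i\le m$. The function

$$g_q(x):=(M+1)\mu_{j+1}+\sum_{i:\,w_i\le x}(\mu_i-\mu_{i+1})$$

is supermodular. The difference $g_q-R$ equals $\mu_{j+1}$ if $x_1<j$, and $\mu_{j+1}-\mu_{x_1+1}$ otherwise. Hence (1) holds.

Let $\Lambda$ be a $\kappa$-approximation. Note that $e_i\in\Gamma(w_i)$. The join of $(i-1,m)$ and $w_i$ is $(i,m)$, and none of the goods $1,\dots,i$ can be produced at their meet. By upper supermodularity and induction, $\Lambda(i,m)$ contains $e_1+\dots+e_i$. Taking $i=m$ and $q=\mathbf 1$ gives $m\le\kappa(M+1)$. Therefore

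$$D(\Gamma)\ge(1-1/\alpha)\,m.$$

For fixed $m$, this bound says nothing when $\alpha$ is close to one. We shall see that a third input removes this limitation.

## 3 Technologies with nearly supermodular revenue

**Main Theorem.** *Let $m\ge2$ and $\alpha>1$.*

(i) *On any lattice, a technology with $m$ outputs that is $\alpha$-supermodular at each price satisfies $D(\Gamma)\le\alpha m$.*

(ii) *For every $\kappa_0<\alpha m$, there is a technology $\Gamma:\mathbb R^3_+\to\mathbb R^m_+$ that is $\alpha$-supermodular at each price and has $D(\Gamma)>\kappa_0$. It can be chosen to be increasing, with $\Gamma(0)=\{0\}$ and a closed, convex production set $\{(x,y):y\in\Gamma(x)\}$.*

The idea behind (ii) is as follows. At certain *test points*, one more unit of input enlarges the output set from a simplex to a box. Apart from a scale factor, this matters for revenue only at prices where two or more goods are of comparable value. We group the test points into stages and give each stage its own scale for the goods. At any one price, the total gain from all test points is then small enough to be hidden by a bulk term in revenue. An upper supermodular correspondence, however, must accumulate the gains of *every* stage in physical goods, and the bulk term is too small to hide these.

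*Proof.* For (i), let $\Lambda(x):=\prod_r[0,g_{e_r}(x)]$. Its revenue is $\sum_rq_rg_{e_r}(x)$, which is supermodular in $x$. Moreover,

$$R(x,q)\le\sum_rq_rg_{e_r}(x)\le\alpha\sum_rq_rR(x,e_r)\le\alpha mR(x,q),$$

so $\Lambda$ is an $\alpha m$-approximation.

We prove (ii) on a finite grid, in three steps. The passage to divisible inputs and a convex production set is in the Appendix.

*Step 1: the technology.* Take an integer $N\ge2$ and set

$$\varepsilon:=\alpha-1,\qquad M:=3/\varepsilon,\qquad J:=N^{m-1},\qquad T:=1+4J^2/\varepsilon.$$

There are $J$ *stages*, $j=0,\dots,J-1$. The scale of good $r$ at stage $j$ is

$$s_r(j):=T^{\lfloor j/N^{m-r}\rfloor}.$$

An *$r$-block* is a maximal set of stages on which $s_r$ is constant. There are $N^{r-1}$ such blocks, each made up of $N^{m-r}$ consecutive stages. Every $(r+1)$-block lies within an $r$-block.

Given $q\ge0$, put $u_r(j):=q_rs_r(j)$ and

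$$\mu_j:=\max_ru_r(j),\qquad\sigma_j:=\sum_ru_r(j),\qquad\rho_j:=\sum_{r<m}N^{m-1-r}u_r(j).$$

All three increase with $j$. The first is the revenue from the simplex $\{y\ge0:\sum_ry_r/s_r(j)\le1\}$, and the second is the revenue from the box with top corner $s(j)$.

Let $X:=\{0,\dots,J^2\}\times\{0,\dots,J\}\times\{0,\dots,2J\}$. Write each $\tau\in\{1,\dots,J^2\}$ as $\tau=jJ+i$, where $j$ is a stage and $1\le i\le J$. Set $j(\tau):=j$ and $j(0):=0$. The *test points* of stage $j$ are

$$w_\tau:=(\tau,\ i,\ 2J-j-i),\qquad i=1,\dots,J.$$

Define

$$L(x):=\big(x_2+x_3+j(x_1)-2J\big)^+.$$

Then $L\le2J$ on $X$, and $L$ vanishes at every test point. Let $U$ be the set of $x$ such that $L(x)\ge1$ or $x\ge w_\tau$ for some $\tau$. With $j=j(x_1)$, define

$$R(x,q):=\begin{cases}\mu_j&\text{if }x\notin U,\\ \alpha\big(\sigma_j+ML(x)\rho_j\big)&\text{if }x\in U.\end{cases}\tag{2}$$

Since $U$ is closed upwards, this is the revenue function of an increasing technology $\Gamma$.

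*Step 2: $\Gamma$ is $\alpha$-supermodular at each price.* Let $d_{j'}(x)$ be the number of test points $w$ of stage $j'$ with $w\le x$. Still writing $j=j(x_1)$, define

$$g_q(x):=\alpha\Big[\mu_j+\sum_{j'=0}^{J-1}d_{j'}(x)(\sigma_{j'}-\mu_{j'})+(M+1)L(x)\rho_j\Big].$$

By the facts listed in Section 2, each term is non-negative, increasing, and supermodular. To verify (1), we need two estimates.

The first concerns the counts $d_{j'}(x)$. They vanish for $j'>j$. For $j'\le j$, the inequality $w_{j'J+i}\le x$ requires $2J-j'-x_3\le i\le x_2$, so

$$d_{j'}(x)\le\big(L(x)+1-(j-j')\big)^+.\tag{3}$$

In particular, if $L(x)=0$, then at most one test point lies weakly below $x$, and it belongs to stage $j$.

The second estimate is

$$\sum_{j'\le j}(\sigma_{j'}-\mu_{j'})\le\rho_j+\frac JT\,\sigma_j.\tag{4}$$

To prove it, take $j'\le j$ and let $\ell$ be the largest $r$ for which $j'$ and $j$ share an $r$-block. Such an $r$ exists because there is only one $1$-block. For $r>\ell$ we have $u_r(j')\le u_r(j)/T$. Hence

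$$\sigma_{j'}-\mu_{j'}\le\sum_{r\ne\ell}u_r(j')\le\sum_{r<\ell}u_r(j)+\frac{\sigma_j}{T}.$$

A given $r<m$ satisfies $r<\ell$ only if $j'$ lies in the $(r+1)$-block of $j$, which has $N^{m-1-r}$ members. Summing over $j'$ gives (4).

We now check (1). If $x\notin U$, then $g_q(x)=\alpha\mu_j=\alpha R(x,q)$. If $x\in U$ and $L(x)=0$, then (3) gives $g_q(x)=\alpha\sigma_j=R(x,q)$.

It remains to consider $L=L(x)\ge1$. Since $\sigma_j\le\mu_j+\rho_j$, we have $R(x,q)\le g_q(x)$. By (3), every $d_{j'}(x)$ is at most $2L$. Using (4) and $L\le2J$,

$$g_q(x)\le\alpha\Big[\Big(1+\frac{4J^2}{T}\Big)\sigma_j+(M+3)L\rho_j\Big]\le(1+\varepsilon)R(x,q)=\alpha R(x,q).$$

*Step 3: the distortion.* Let $\Lambda$ be a $\kappa$-approximation of $\Gamma$, and put $c_\tau:=(\tau,J,2J)$. For $1\le\tau\le J^2$,

$$c_{\tau-1}\vee w_\tau=c_\tau,\qquad v_\tau:=c_{\tau-1}\wedge w_\tau=w_\tau-(1,0,0).$$

By (3), the only test point weakly below $w_\tau$ is $w_\tau$ itself. Also $L(v_\tau)=0$, so $v_\tau\notin U$. Thus $\Gamma(v_\tau)$ is the simplex of stage $j(\tau-1)$, which is contained in the simplex of stage $j(\tau)$. On the other hand, $\Gamma(w_\tau)$ contains $\alpha s(j(\tau))$.

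Start from $y^0:=0\in\Lambda(c_0)$. Upper supermodularity gives, successively, $y^\tau\in\Lambda(c_\tau)$ and $z^\tau\in\Lambda(v_\tau)$ with

$$y^\tau+z^\tau\ge y^{\tau-1}+\alpha s(j(\tau)).$$

Since $z^\tau\in\kappa\Gamma(v_\tau)$, we have $\sum_rz_r^\tau/s_r(j(\tau))\le\kappa$. Therefore

$$\sum_{r=1}^m\ \sum_{\tau=1}^{J^2}\frac{y^\tau_r-y^{\tau-1}_r}{s_r(j(\tau))}\ \ge\ J^2(\alpha m-\kappa).\tag{5}$$

Fix $r$. Over those $\tau$ whose stage lies in a given $r$-block, the denominator is constant and the inner sum telescopes. As outputs are non-negative, the result is at most $y_r^\tau/s_r(j(\tau))$ at the last such $\tau$. Because $y^\tau\in\kappa\Gamma(c_\tau)$, formula (2) with $q=e_r$ bounds this by $\kappa\alpha(1+2JMN^{m-1-r})$. There are $N^{r-1}$ blocks, and $N^{r-1}\le J\le J^2/N$. So the inner sum in (5) is at most

$$\kappa\alpha\big(N^{r-1}+2JMN^{m-2}\big)\le\kappa\alpha J^2\,\frac{1+2M}{N}.$$

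Substituting into (5) gives $\alpha m-\kappa\le\kappa\alpha m(1+2M)/N$. We conclude that

$$D(\Gamma)\ge\frac{\alpha m}{1+\alpha m(1+2M)/N},\tag{6}$$

which tends to $\alpha m$ as $N\to\infty$. $\square$

DQ also interpret $y$ as a vector of state-contingent revenues and $q$ as a belief. In that reading, the theorem applies already with two states. Maximal expected revenue can be arbitrarily close to supermodular, uniformly over beliefs, while the distortion of the set of contingent plans is at least two.

**Remark.** The grid must grow as $\alpha$ falls to one. Suppose that $X$ is finite and that $\Gamma$ is increasing and $(1+\varepsilon)$-supermodular at each price. For an unordered pair $x,x'$, the supermodular inequality for $R(\cdot,q)$ fails by at most $2\varepsilon R(x\vee x',q)$. The function $S(x,q):=\sum_{w\le x}R(w,q)$ satisfies that inequality with slack at least $R(x\vee x',q)$. Hence $R+2\varepsilon S$ is a supermodular revenue function, and $D(\Gamma)\le1+2\varepsilon\,\#X$.

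## 4 Balanced technologies

The construction above relies on large changes in the relative scales of the goods. We now rule these out. A technology is *$B$-balanced* if

$$R(x,e_r)\le B\,R(x,e_{r'})\quad\text{for all }x\in X\text{ and all goods }r,r'.$$

Since $R(x,e_r)$ is the most of good $r$ that $x$ can produce, this restricts the ratios between capacities. It places no bound on their overall size.

**Proposition 1.** *For each $m$ there is a constant $C_m$ with the following property. Let $X$ be any lattice and $0<\varepsilon\le1$. If a technology $\Gamma:X\to\mathbb R^m_+$ is $B$-balanced and $(1+\varepsilon)$-supermodular at each price, then*

$$D(\Gamma)\le1+C_mB\,\varepsilon^{1/3}.$$

The proof averages the functions $g_q$ over prices within a distance $\delta$ of $q$. This preserves supermodularity and changes revenue by an amount of order $\delta$. It leaves a failure of convexity of order $\varepsilon/\delta^2$, which we repair by adding a sufficiently curved term. Both devices are familiar. For the smoothing of support functions, see Schneider (2014, Section 3.4) and its use by Kesselheim, Molinaro, and Singla (2024). For the corrective term, compare Chierichetti, Dasgupta, and Kumar (2020).

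The cube root comes from equating $\delta$ and $\varepsilon/\delta^2$. The next result shows that no other method achieves a better exponent.

**Proposition 2.** *Let $m\ge2$ and $0<\varepsilon\le1$. There is an increasing, $2$-balanced technology with $m$ outputs, defined on a finite grid in $\mathbb R^4$, that is $(1+\varepsilon)$-supermodular at each price and satisfies*

$$D(\Gamma)\ge1+\varepsilon^{1/3}/80.$$

In this construction each test point raises revenue only on a narrow interval of prices. The intervals are arranged in two interlocking families, which take turns. A convex function of small oscillation cannot rise much on one family without rising, on average, on the other. An approximating technology is thus forced to count a substantial part of each gain twice. Both propositions are proved in the Appendix.

**Remark.** We do not know whether the numbers of inputs in our examples are minimal. In particular, with two inputs and a fixed number of outputs, it remains open whether the worst-case distortion tends to one with $\alpha$. Example 1 shows that such convergence cannot be uniform in $m$.

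## Appendix

**Continuation of the proof of the Main Theorem.** Let $R$ and $g_q$ be as in Steps 1 and 2, and let $\bar x$ be the greatest element of $X$. Extend both functions to $\mathbb Z^3$, giving them their value at $x\wedge\bar x$ if $x\ge0$ and the value zero otherwise. They remain increasing and satisfy (1). The extension of $g_q$ is the product of $g_q((x\vee0)\wedge\bar x)$ and the indicator of $\{x\ge0\}$, so it is supermodular.

Let $\xi$ be a random vector with a smooth density of compact support in $(0,1)^3$. For $\gamma>0$ and $z\in\mathbb R^3_+$, define

$$H(z,q):=\mathbb E\,R(\lfloor z-\xi\rfloor,q)+\gamma|z||q|,\qquad G_q(z):=\mathbb E\,g_q(\lfloor z-\xi\rfloor)+\gamma|z||q|,$$

where rounding is coordinate-wise. Then $H$ is a revenue function with $H(0,q)=0$, the function $G_q$ is supermodular, and $H\le G_q\le\alpha H$.

The first term of $H(\cdot,q)$ is the convolution of a smooth density with an increasing function that is bounded by a constant times $|q|$. Hence $H$ is smooth in $z$ and its first partial derivatives are at least $\gamma|q|$. Its Hessian has norm at most $K|q|$, for some $K>0$ independent of $z$ and $q$.

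Put $\lambda:=K/\gamma$ and $\zeta_i(x):=\lambda^{-1}\log(1+x_i)$. The map $\zeta$ is a lattice isomorphism of $\mathbb R^3_+$ onto itself. Let $\hat\Gamma$ be the technology with revenue $\hat R(x,q):=H(\zeta(x),q)$. It is increasing and has $\hat\Gamma(0)=\{0\}$. The functions $G_q\circ\zeta$ show that it is $\alpha$-supermodular at each price.

Since $\zeta_i''=-\lambda(\zeta_i')^2$, the Hessian of $\hat R$ in $x$ is

$$\operatorname{diag}(\zeta')\,\big[\nabla^2H-\lambda\operatorname{diag}(\nabla H)\big]\operatorname{diag}(\zeta'),$$

which is negative semi-definite by the choice of $\lambda$. Thus $\hat R(\cdot,q)$ is continuous and concave. The production set consists of the pairs $(x,y)\ge0$ with $q\cdot y\le\hat R(x,q)$ for all $q\ge0$, so it is closed and convex.

Finally, for $x\in X$ we have $\lfloor x+\mathbf 1-\xi\rfloor=x$ and $R(x,q)\ge|q|/m$. Hence

$$R(x,q)\le H(x+\mathbf 1,q)\le\big(1+\gamma m(|\bar x|+3)\big)R(x,q).$$

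Restricting an approximation of $\hat\Gamma$ to the sublattice $\zeta^{-1}(X+\mathbf 1)$ therefore shows that

$$D(\Gamma)\le\big(1+\gamma m(|\bar x|+3)\big)D(\hat\Gamma).$$

By (6), we obtain $D(\hat\Gamma)>\kappa_0$ by choosing $N$ large and then $\gamma$ small. $\square$

**Proof of Proposition 1.** Put $\delta:=\varepsilon^{1/3}$, $Q:=\{q\ge0:|q|=1\}$, and $F(x):=\max_rR(x,e_r)$. Then

$$\frac{|q|F(x)}{mB}\le R(x,q)\le|q|F(x),\tag{A1}$$

and $R(x,\cdot)$ is Lipschitz with constant $F(x)$ in the $\ell^1$ norm. The supermodular function $f:=g_{\mathbf 1}$ satisfies $F\le f\le2mF$. Below, the constants $K_0,K_1,K_2$ depend only on $m$.

Partition $Q$ into finitely many Borel sets of $\ell^1$ diameter at most $\varepsilon$, and choose a point in each. Define $g(x,q):=|q|g_p(x)$, where $p$ is the point chosen in the set containing $q/|q|$, and let $g(x,0):=0$. Then $g$ is supermodular in $x$, and measurable and homogeneous in $q$. The error $a:=g-R$ has absolute value at most $2\varepsilon|q|F(x)$. We set $a(x,q):=0$ for $q\notin\mathbb R^m_+$.

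Let $\xi$ have a fixed smooth density $\phi$ of compact support in $(0,1)^m$. Define

$$\bar R(x,q):=\mathbb E\,R(x,q+\delta|q|\xi),$$

and define $\bar g$ and $\bar a$ in the same way. For each $\xi$, the map $q\mapsto q+\delta|q|\xi$ is linear and order-preserving on $\mathbb R^m_+$. Hence $\bar R$ is a revenue function, and

$$R(x,q)\le\bar R(x,q)\le R(x,q)+m\delta|q|F(x).\tag{A2}$$

Moreover, $\bar g=\bar R+\bar a$ is supermodular in $x$.

Fix $x$. For $q\ne0$, we have $\bar a(x,q)=|q|W(q/|q|)$, where

$$W(q):=\int a(x,p)\,\delta^{-m}\phi\big((p-q)/\delta\big)\,dp.$$

Differentiate under the integral. On $Q$, the derivatives of $W$ of order $d=0,1,2$ are bounded by $K_0\varepsilon\delta^{-d}F(x)\le K_0\delta F(x)$. By the chain rule, $\bar a(x,\cdot)$, its gradient, and its Hessian have norm at most $K_1\delta F(x)$ on $Q$.

Next, take $q\in Q$ and a vector $v$ whose entries sum to zero. Then $q\cdot v=(q-\mathbf 1/m)\cdot v$ and $\|q-\mathbf 1/m\|^2=\|q\|^2-1/m$. So the second derivative of the Euclidean norm at $q$ in direction $v$ is

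$$\frac{\|q\|^2\|v\|^2-(q\cdot v)^2}{\|q\|^3}\ge\frac{\|v\|^2}{m\|q\|^3}\ge\frac{\|v\|^2}{m}.$$

It follows that

$$\psi(x,q):=\bar a(x,q)+mK_1\delta f(x)\big(|q|+\|q\|\big)$$

is non-negative and convex on $Q$, and has non-negative partial derivatives there. Being homogeneous of degree one, it is convex and increasing on all of $\mathbb R^m_+$.

Thus $R':=\bar R+\psi$ is a revenue function. It is supermodular in $x$, because it equals $\bar g$ plus a non-negative multiple of $f$. By (A1) and (A2),

$$R\le R'\le R+K_2\delta|q|F\le(1+K_2mB\delta)R.$$

The Characterization Theorem completes the proof. $\square$

**Proof of Proposition 2.** We need one auxiliary result. Fix an integer $n\ge1$. Call the points $i/n$, for integers $-n\le i\le n$, the *nodes*. A node is even or odd according to the parity of $i$.

**Lemma.** *There are weighted averages $A_0$ over the even nodes and $A_1$ over the odd nodes such that, for every convex $f:[-1,1]\to\mathbb R$,*

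$$|A_0(f)-A_1(f)|\le(\sup f-\inf f)/n^2.$$

*Proof.* Write $f_i:=f(i/n)$. The numbers $\omega_i:=(n-|i|)^+/n^2$ sum to one. The numbers $\pi_i:=(\omega_{i-1}+2\omega_i+\omega_{i+1})/2$ sum to two and vanish for $|i|>n$. Let $A_0(f)$ and $A_1(f)$ be the sums of $\pi_if_i$ over even and odd $i$, respectively. Then

$$A_1(f)-A_0(f)=\frac12\sum_{|i|<n}(-1)^i\omega_i\,(f_{i-1}-2f_i+f_{i+1}).$$

Taking $f\equiv1$ shows that each set of weights sums to one. If $f$ is convex, its second differences are non-negative. The right side is then bounded in absolute value by

$$\frac12\sum_{|i|<n}\omega_i(f_{i-1}-2f_i+f_{i+1})=\frac{f_n+f_{-n}-2f_0}{2n^2}\le\frac{\sup f-\inf f}{n^2}.\qquad\square$$

It suffices to prove the proposition for $m=2$. Given a two-good example, use the revenue function $R(x,(q_1,q_2+\dots+q_m))$ for $m$ goods. It inherits the stated properties, and any approximation of it yields one of the two-good example on setting $q_3=\dots=q_m=0$.

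Let $n:=\lceil\varepsilon^{-1/3}\rceil$, $\delta:=1/n$, and $\eta:=\delta/40$. Then $\delta^3\le\varepsilon$ and $\eta\ge\varepsilon^{1/3}/80$. Set

$$P:=2n+1,\qquad J:=3n^3P,\qquad k:=200J.$$

Normalize prices as $q=(1+\theta,1-\theta)$ with $\theta\in[-1,1]$, and write revenue as a function of $\theta$. An affine function $a+c\theta$ with $|c|\le a$ is the value of the non-negative bundle $\frac12(a+c,a-c)$. Finite maxima of such functions, and sums of these maxima, are therefore revenues of output sets.

*The technology.* Let $\theta_1,\dots,\theta_J$ be a sequence of period $P$ that lists the even nodes, then the odd nodes, and then repeats. Each period thus consists of an even *run* and an odd run. For each stage $j=1,\dots,J$, put

$$b_j(\theta):=3+|\theta-\theta_j|,\qquad t_j(\theta):=(\delta-|\theta-\theta_j|)^+.$$

Both $b_j$ and $b_j+t_j=3+\max\{|\theta-\theta_j|,\delta\}$ are revenues of output sets and take values in $[3,5]$. Any $P$ consecutive functions $t_j$ sum to the constant $\delta$ on $[-1,1]$.

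Let $X:=\{0,\dots,Jk\}\times\{0,\dots,J\}\times\{0,\dots,k\}^2$. The test points of stage $j$ are

$$w_\tau:=(\tau,\ J+1-j,\ i,\ k+1-i),\qquad\tau=(j-1)k+i,\quad1\le i\le k.$$

Call stage $j$ *open* at $x$ if $x\ge((j-1)k+1,\,J+1-j,\,0,\,0)$. Call it *complete* if, in addition, $x_1\ge jk$. The open stages are consecutive, and all but possibly the last are complete.

Let $C(x)$ be the number of complete stages, and let $d_j(x)$ be the number of test points of stage $j$ weakly below $x$. Put $L(x):=(x_3+x_4-k-1)^+$. Then $d_j=0$ unless stage $j$ is open. Also $(d_j-1)^+\le L$, with equality if stage $j$ is complete. Define

$$R(x,\theta):=\sum_{j\text{ open}}\big[b_j(\theta)+\min\{d_j(x),1\}\,t_j(\theta)\big]+L(x)\big(n^2+\delta\lfloor C(x)/P\rfloor\big).$$

This is the revenue of an increasing technology. It is $2$-balanced, since each bracket lies in $[3,5]$ and the last term does not depend on $\theta$.

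*Approximate supermodularity.* The function

$$g_\theta(x):=\sum_{j\text{ open}}b_j(\theta)+\sum_jd_j(x)t_j(\theta)+n^2L(x)$$

is supermodular, being a non-negative combination of $L$ and indicators of sets $\{x\ge w\}$. Furthermore,

$$g_\theta-R=\sum_j(d_j-1)^+t_j-L\delta\lfloor C/P\rfloor.$$

The sum of $t_j$ over complete stages is at least $\delta\lfloor C/P\rfloor$. There are at most $C+1\le(\lfloor C/P\rfloor+1)P$ open stages, so the sum over those is at most $\delta(\lfloor C/P\rfloor+1)$. Hence

$$0\le g_\theta-R\le\delta L\le\delta^3R\le\varepsilon R.$$

*The distortion.* Suppose that there is a $(1+\eta)$-approximation, with revenue $R'$. Put $c_\tau:=(\tau,J,k,k)$ and $f^\tau:=R'(c_\tau,\cdot)$. Each $f^\tau$ is convex and non-negative.

Apply the supermodularity of $R'$ to $c_{\tau-1}$ and $(\tau,0,0,0)$. Revenue is zero at the latter point and at the meet, so $f^\tau\ge f^{\tau-1}$.

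Now apply it to $c_{\tau-1}$ and $w_\tau$, where $w_\tau$ belongs to stage $j$. At $w_\tau$ only stage $j$ is open, and $R(w_\tau,\theta_j)=3+\delta$. No test point lies weakly below the meet $w_\tau-(1,0,0,0)$, where $R$ is at most $3$ at the price $\theta_j$. Therefore

$$f^\tau(\theta_j)-f^{\tau-1}(\theta_j)\ge\delta-3\eta.\tag{A3}$$

Next we bound $f^\tau$. The function $R(c_\tau,\cdot)$ takes values in $[\ell_\tau,\ell_\tau+5J]$ for a constant $0\le\ell_\tau\le4kn^2$, and $5J=k/40\le\eta kn^2$. Since $\eta\le1/40$,

$$\sup f^\tau\le(1+\eta)(4+\eta)kn^2<4.2\,kn^2,\qquad\sup f^\tau-\inf f^\tau\le6\eta kn^2.\tag{A4}$$

Let $A:=(A_0+A_1)/2$. By the Lemma, $A(f^\tau)$ is within $3\eta k$ of both $A_0(f^\tau)$ and $A_1(f^\tau)$.

By (A3) and monotonicity in $\tau$, over an even run $f^\tau$ rises by at least $k(\delta-3\eta)$ at every even node. So $A_0(f^\tau)$ rises by at least that amount, and $A(f^\tau)$ rises by at least $k(\delta-9\eta)$. The same holds over an odd run, using $A_1$. There are $6n^3$ runs, so

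$$A(f^{Jk})\ge6n^3k(\delta-9\eta)=4.65\,kn^2.$$

This contradicts (A4). Hence $D(\Gamma)\ge1+\eta\ge1+\varepsilon^{1/3}/80$. $\square$

## References

Chen, X., P. Hu, and S. He (2013): "Preservation of supermodularity in parametric optimization problems with nonlattice structures," *Operations Research*, 61(5), 1166–1173.

Chen, X., D. Z. Long, and J. Qi (2021): "Preservation of supermodularity in parametric optimization: Necessary and sufficient conditions on constraint structures," *Operations Research*, 69(1), 1–12.

Chierichetti, F., A. Dasgupta, and R. Kumar (2020): "On additive approximate submodularity," arXiv:2010.02912.

Dziewulski, P., and J. K.-H. Quah (2017): "Supermodular value functions and supermodular correspondences," Discussion Paper 795, Department of Economics, University of Oxford.

——— (2024): "Comparative statics with linear objectives: Normality, complementarity, and ranking multi-prior beliefs," *Econometrica*, 92(1), 167–200.

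Feige, U., M. Feldman, and I. Talgam-Cohen (2020): "Approximate modularity revisited," *SIAM Journal on Computing*, 49(1), 67–97.

Horel, T., and Y. Singer (2016): "Maximization of approximately submodular functions," *Advances in Neural Information Processing Systems*, 29; arXiv:2411.10949.

Hyers, D. H., and S. M. Ulam (1952): "Approximately convex functions," *Proceedings of the American Mathematical Society*, 3, 821–828.

Kalton, N. J., and J. W. Roberts (1983): "Uniformly exhaustive submeasures and nearly additive set functions," *Transactions of the American Mathematical Society*, 278, 803–816.

Kesselheim, T., M. Molinaro, and S. Singla (2024): "Supermodular approximation of norms and applications," arXiv:2406.15180.

Schneider, R. (2014): *Convex bodies: The Brunn–Minkowski theory*. Cambridge University Press, 2nd edn.

Sikorska, J. (2016): "A singular behaviour of a set-valued approximate orthogonal additivity," *Results in Mathematics*, 70, 163–172.

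Topkis, D. M. (1978): "Minimizing a submodular function on a lattice," *Operations Research*, 26(2), 305–321.

——— (1998): *Supermodularity and complementarity*. Princeton University Press.
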